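# The Complete Phase Diagram of Egonet Assembly under Triadic Closure

Claude

*Autonomous unpublished manuscript*

***Abstract*— An anonymized egonet shows the subgraph around one node and withholds every name except that of its center. We ask when these patches determine a graph drawn from $G(n,p;q)$, the random triadic closure of an Erdős–Rényi graph. Yartseva, Simões and Grossglauser gave a sufficient condition that places $np$ between $12\log n/q^2$ and $o(n^{1/6})$. We find the asymptotic probability of unique assembly for every fixed $q\in(0,1)$ and every sequence $p=p(n)$. Assembly becomes feasible at $np\sim\log n/\min\{q^2,\,2q(1-q)(1+q^2)\}$. It remains feasible until $np\sim\sqrt{n\log n/q}$, where the graph is nearly complete. We obtain the limit law in both critical windows.**

**We also find the sharp threshold at which edge fingerprints become unique. For $q>1/2$ it lies strictly above the threshold for assembly. For $q$ close to 1, our results show that the earlier sufficient condition needs a correction.**

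## I. Introduction

Network data is often collected or released as many small views, with no reliable way to tell which nodes of two views are the same. Whether such views determine the network matters to an analyst who wants to recover it, and to a data owner who hopes that it stays hidden.

Mossel and Ross [10] began the study of this question for random graphs. For the Erdős–Rényi graph $G(n,p)$ and neighborhoods of radius one, Gaudio and Mossel [5] proved reconstruction for $p=n^{-a}$ with $0<a<1/3$. Huang and Tikhomirov [6] located the transition at $p=n^{-1/2}$ up to logarithmic factors, and Johnston, Kronenberg, Roberts and Scott [8] sharpened the negative side. Larger radii are treated in [1], [2], [8]. In that model, radius one requires polynomially large degrees.

Yartseva, Simões and Grossglauser [11] showed that clustering changes this. They introduced the model $G(n,p;q)$ and the *fingerprint* of an edge, which is the graph induced by the common neighbors of its endpoints. Their main result (Theorem 8 and Corollary 9 of [11]) states that all fingerprints are distinct, and hence assembly succeeds, when $q$ is fixed, $npq^2=12\log n+\omega(1)$ and $(np)^5p\to0$. Their result for noisy patches assumes $\log n\ll np\ll n^{1/5}$ when the noise is constant. To our knowledge these ranges have not been extended, and no converse is known. The results for $G(n,p)$ do not transfer, because the edges of $G(n,p;q)$ are dependent.

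### Main Results and Outline

Theorem 6 gives one formula for the probability of unique assembly, valid for all $p$. Only three obstructions contribute to it:

- two edges that lie in no triangle;
- a four-node configuration that we call a twin switch;
- two isolated edges in the complement.

The formula improves on [11] at both ends of the range. For $q<0.759\ldots$, the constant 12 is replaced by the optimal constant 1. For larger $q$, twin switches set a different threshold. The upper limit on $np$ rises from $n^{1/6}$ to its true value $(1+o(1))\sqrt{n\log n/q}$. Theorem 8 gives the sharp threshold for distinct fingerprints.

Several tools come from earlier work. The model and the fingerprints are from [11]. Lemma 3 is essentially Lemma 4.1 of [8], which also uses edge switches and treats nodes of low degree separately. Lemma 9(b) adapts the embedding argument of [5]. Lemma 17 adapts the classical proofs that random graphs are asymmetric [4], [9]. The main new step is to resolve edges with equal fingerprints by using the egonet of a third node.

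Sections II and III state the problem and the theorems. Sections IV–VI prove the theorems in three ranges of density. Standard inequalities and two technical proofs are in the Appendix.

## II. Formal Statement of the Assembly Problem

Graphs have node set $V=[n]$ unless stated otherwise, and we identify them with their edge sets. We write $N_v$ for the set of neighbors of $v$ in $G$, and $N_{uv}=N_u\cap N_v$.

**Definition 1 (Assembly).** A *mate* of $G$ is a graph $\hat G$ on the same nodes, with neighborhoods $\hat N_v$, such that for each $v$ there is an isomorphism $f_v:G[N_v]\to\hat G[\hat N_v]$. The graph $G$ is *assemblable* if it is its only mate.

This is the notion called feasibility in [11] and exact reconstructability in [5].

**Definition 2 (Colors).** The *fingerprint* of a pair $uv$ is $H_{uv}=G[N_{uv}]$. The *color* of an edge is the isomorphism type of its fingerprint. The edges of one color form a *class*, and their endpoints form its *support*.

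**Lemma 3.** *Let $\hat G$ be a mate of $G$. The edge $uf_u(v)$ has the same color in $\hat G$ as the edge $uv$ has in $G$. Hence each class has the same degrees and the same support in both graphs. A class with no two disjoint edges in $G$ is the same in $\hat G$.*

*Proof:* $H_{uv}$ is induced by the neighbors of $v$ in $G[N_u]$, so $f_u$ preserves it. A nonempty class with no two disjoint edges is a star or a triangle, and these are determined by their degrees. ∎

**Definition 4 (Obstructions).** An edge is *bare* if it lies in no triangle. A *twin switch* is a tuple $(u,u',v,v')$ of distinct nodes such that:

- $uv$ and $u'v'$ are edges, while $uv'$ and $u'v$ are not;
- every other node is adjacent to both or neither of $u,u'$;
- every other node adjacent to both $u$ and $u'$ is adjacent to both or neither of $v,v'$.

**Lemma 5.** *A graph is not assemblable if it contains (a) two bare edges at distance at least 3, or (b) a twin switch.*

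*Proof:* (a) Replace the bare edges $uv,u'v'$ by $uv',u'v$. The degrees and the set of triangles do not change. So each $G[N_w]$ keeps its edges and its number of nodes.

(b) The permutation $(u\,u')(v\,v')$ maps $G[N_u]$ isomorphically onto $G[N_{u'}]$. Exchanging the names of $u$ and $u'$ therefore gives a mate, and this mate does not contain $uv$. ∎

## III. The $G(n,p;q)$ Model and Its Thresholds

Let $G_p\sim G(n,p)$ have edge indicators $P_{xy}$. Let $T_{x,g,y}=T_{y,g,x}$ be further independent $\mathsf{Be}(q)$ variables. A node $g$ is a *generator* of $xy$ if $P_{xg}P_{gy}T_{x,g,y}=1$. The edges of $G\sim G(n,p;q)$ are the pairs that have a generator.

The *community* $C_g$ is the set of neighbors of $g$ in $G_p$. The graph $K_g$ on $C_g$ consists of the pairs generated by $g$. Distance in $G_p$ is called *$p$-distance*. Given $G_p$, the edges of $G$ are independent, and $xy$ is absent with probability $(1-q)^{|C_x\cap C_y|}$.

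Throughout, $q\in(0,1)$ is fixed and logarithms are natural. We write w.h.p. for "with probability tending to 1". Put

$$\lambda=np,\qquad \delta=(1-p^2q)^{n-2},\qquad d=n\delta,\qquad \eta=2q(1-q)(1+q^2).$$

Thus $\delta$ is the edge probability in the complement of $G$. Define

$$\alpha=\tfrac12 n\lambda^2q\,e^{-q^2\lambda},\qquad \beta=\tfrac12 n\lambda^4q^2(1-q)^2e^{-\eta\lambda},\qquad \gamma=\tfrac12 nd\,e^{-2d}.$$

**Theorem 6.** *For every sequence $p=p(n)\in[0,1]$,*

$$\mathbb P\big(G(n,p;q)\text{ is assemblable}\big)=(1+\alpha)(1+\gamma)\,e^{-\alpha-\beta-\gamma}+o(1).$$

Let $\kappa=\min\{q^2,\eta\}$, and let $q_*=0.759\ldots$ be the real root of $2q^3-2q^2+3q=2$. Then $q^2<\eta$ exactly when $q<q_*$. Substitution in Theorem 6 gives the critical windows.

**Corollary 7.** *Let $\Phi(x)=(1+x)e^{-x}$ and let $c$ be a constant. The probability that $G$ is assemblable tends to*

1. *$\Phi\big(e^{-c}/(2q^3)\big)$, if $q<q_*$ and $q^2\lambda=\log n+2\log\log n+c$;*
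2. *$\exp\big(-q^2(1-q)^2e^{-c}/(2\eta^4)\big)$, if $q\ge q_*$ and $\eta\lambda=\log n+4\log\log n+c$;*
3. *$\Phi(e^{-c}/4)$, if $2d=\log n+\log\log n+c$.*

*Between the lower window (1 or 2) and the upper window (3), it tends to 1. Beyond either window it tends to 0, provided that $n^3p^2\to\infty$ and $n^2\delta\to\infty$.*

The last two conditions exclude only the cases where $G$ or its complement has a bounded expected number of edges.

**Theorem 8.** *Let $\kappa_0=q^2\min\{1,2(1-q)\}$ and fix $\varepsilon>0$. If $\lambda\ge(1+\varepsilon)\log n/\kappa_0$ and $d\ge2\log n$, then w.h.p. all edges have distinct colors. If $1\le\lambda\le(1-\varepsilon)\log n/\kappa_0$, then w.h.p. two edges share a color.*

The fingerprint algorithm of [11] therefore succeeds throughout the first range. We have $\kappa_0\le\kappa$, with strict inequality exactly when $q>1/2$.

*Remark:* The constant 12 in [11] cannot hold for all $q$. For $q>23/24$ it lies below the threshold of Theorem 8. For $q=0.99$ and $npq^2=13\log n$ we have $\eta\lambda<0.53\log n$, so w.h.p. $G$ is not assemblable. Our proofs use no result of [11].

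It suffices to prove both theorems along subsequences. We may thus assume that $\alpha,\beta,\gamma$ converge in $[0,\infty]$ and that one of the following holds:

- *sparse regime:* $\lambda=O(\log n)$;
- *intermediate regime:* $\lambda/\log n\to\infty$ and $np^2=o(\log n)$;
- *dense regime:* $np^2=\Omega(\log n)$.

We pass to further subsequences without comment.

## IV. Assembly in the Intermediate Regime

Here $\alpha,\beta,\gamma\to0$. By Lemma 3, both theorems follow once we show that all colors are distinct. We use only the part of a fingerprint that lies in one community, so the number of generators of an edge does not matter.

**Lemma 9.** *Condition on a graph $G_p$ with $|C_x|\le D$ and $|C_x\cap C_y|\le b$ for all $x\ne y$. Let $\sigma=\min\{q,(1-q)^b\}$.*

*(a) For distinct $u,v\in C_g$ and $x\notin\{u,v\}$, the size of $(C_g\cap N_{uv})\setminus N_x$ stochastically dominates $\mathsf{Bi}(|C_g|-3,q^2\sigma)$.*

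*(b) Let $k\ge2$. With probability at least $1-n^5D^{2k}\exp(-\sigma\binom k2)$, we have $|(C_g\cap N_{uv})\setminus N_{xy}|<k+2$ for all $g$ and all pairs with $H_{uv}\cong H_{xy}$.*

*Proof:* Every pair is a non-edge with probability at least $\sigma$. Every pair inside $C_g$ is an edge with probability at least $q\ge\sigma$. Part (a) follows by independence.

For (b), fix $g,u,v,x,y$ and reveal the pairs that meet $\{u,v,x,y\}$. If the set in question has at least $k+2$ nodes, let $A$ consist of its first $k$ nodes other than $x,y$. Reveal all pairs not inside $A$. This determines $H_{xy}$, which has at most $D^2$ nodes.

An isomorphism $H_{uv}\to H_{xy}$ restricts to one of at most $D^{2k}$ injections of $A$. Each injection prescribes all $\binom k2$ unrevealed pairs, and so succeeds with probability at most $(1-\sigma)^{\binom k2}$. A union bound finishes the proof. ∎

**Proposition 10.** *In the intermediate regime, w.h.p. all edges have distinct colors.*

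*Proof:* W.h.p. every community has size between $\lambda/2$ and $D=2\lambda$. If $\lambda\le n^{1/4}$, then w.h.p. we may take $b=4$, since $n^2(np^2)^5\to0$. Otherwise define $b$ by $(1-q)^b=n^{-1/10}$. This choice is valid w.h.p. by the Chernoff bound, since $np^2=o(b)$. In both cases $\sigma^2\lambda/\log n\to\infty$.

Take $k=\lfloor q^2\sigma\lambda/5\rfloor$. Then $\sigma k/\log n\to\infty$, so the conclusion of Lemma 9(b) holds w.h.p. By Lemma 9(a) and the Chernoff bound, w.h.p. all the sets in (a) have at least $k+2$ nodes. Given distinct edges $uv$ and $xy$, name them so that $x\notin\{u,v\}$, and let $g$ generate $uv$. Since $N_{xy}\subseteq N_x$, their colors differ. ∎

## V. Assembly in the Sparse Regime

Call $g$ *clean* if the nodes within $p$-distance 3 of $g$ induce a tree in $G_p$. If $g$ is clean, then two nodes of $C_g$ lie together in no other community, so $G[C_g]=K_g$. Moreover, a node outside $C_g$ has at most one $G$-neighbor in $C_g$. In particular, $N_{uv}\subseteq C_g$ for distinct $u,v\in C_g$.

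### A. Counting the Obstructions

Let $g$ be clean. A bare edge of $K_g$ is bare in $G$. Replacing $K_g$ by one of its mates produces a mate of $G$. Indeed, for $w\in C_g$, the graph $G[N_w]$ is the disjoint union of its part in $C_g$ and a part that is untouched. For $w\notin C_g$, it contains no pair of $C_g$. By Lemma 5(b), a twin switch in $K_g$ therefore prevents the assembly of $G$.

For Theorem 8 we need one more pattern. A *fork* is an induced path $v,u,v'$ such that every other neighbor of $u$ is adjacent to both or neither of $v,v'$. A fork in a clean community gives two edges of the same color.

**Lemma 11.** *Let $1\le\lambda=O(\log n)$. Choose one of the patterns bare edge, twin switch and fork. Let $\theta$ be, respectively, $\alpha$, $\beta$ or $\frac12n\lambda^3q^2(1-q)e^{-2q^2(1-q)\lambda}$. Let $X$ count the nodes $g$ for which $K_g$ contains the pattern.*

*(a) If $\theta\to\theta_0<\infty$, then $X$ converges in law to $\mathsf{Po}(\theta_0)$. Moreover, w.h.p. all counted nodes are clean and at mutual $p$-distance more than 6.*

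*(b) If $\theta\to\infty$, then w.h.p. two counted nodes are clean and at $p$-distance more than 6.*

*Proof:* See Appendix IX. ∎

### B. Structural Properties of Patches

In this subsection we assume that $\log n/\lambda\to r\in(0,\kappa]$, and we put $m=\lceil\log^{2/3}n\rceil$.

Given distinct $z_1,\dots,z_k\in C_g$, the *type* of another node of $C_g$ is the vector $\xi\in\{0,1\}^k$ of its adjacencies to them in $K_g$. Let $\pi$ be the product $\mathsf{Be}(q)$ measure on types. For a pair $e=zz'$, write $\xi_e=\xi_z\xi_{z'}$.

**Lemma 12.** *W.h.p. the following hold.*

*(S1) If $H_{uv}\cong H_{xy}$, then $|(C_g\cap N_{uv})\setminus N_{xy}|<m$ for every $g$.*

*(S2) An edge with an unclean generator has more than $m$ common neighbors and shares its color with no other edge.*

*(S3) Let $k\le8$ and $\mathcal T\subseteq\{0,1\}^k$ with $\pi(\mathcal T)>r$. For all $g$ and all distinct $z_1,\dots,z_k\in C_g$, more than $4m$ nodes have their type in $\mathcal T$.*

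*Proof:* Since $r<1$, the Chernoff bound shows that w.h.p. all communities have size between $c\log n$ and $\log^2n$, for some constant $c>0$. As in Proposition 10, we may take $b=4$. Lemma 9(b) with $k=m-2$ gives (S1).

An unclean node lies in a connected subgraph of $G_p$ with at most 7 nodes and as many edges as nodes. So w.h.p. there are only $n^{o(1)}$ unclean nodes. There are then $n^{o(1)}$ tuples $(g,u,v,x)$ with $g$ unclean, $u,v\in C_g$, and $x\notin\{u,v\}$ within $p$-distance 3 of $g$. By Lemma 9(a), each tuple has $|(C_g\cap N_{uv})\setminus N_x|>m$, except with probability $n^{-\Omega(1)}$. A more distant $x$ has no neighbor in $C_g$, so the inequality for it follows from the case $x=g$. Together with (S1), this gives (S2).

For (S3), condition on $z_1,\dots,z_k\in C_g$. The number of nodes with type in $\mathcal T$ is $\mathsf{Bi}(n-k-1,p\,\pi(\mathcal T))$. The expected number of violations is thus at most $n\lambda^k\exp(-\pi(\mathcal T)\lambda+O(m\log\lambda))=o(1)$. ∎

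Call a pair $e$ *light* if $|N_e|\le m$, and *heavy* otherwise. For edges, this depends only on the color. Call two distinct pairs $e,e'$ in a clean community *close* if $|N_e\triangle N_{e'}|\le2m$.

**Lemma 13.** *Assume (S1)–(S3).*

*(a) Two heavy edges of the same color lie in one clean community and are close.*

*(b) A clean community with a light pair has no other light pair and no close pairs.*

*(c) Let $e,e'$ be disjoint close pairs in a clean community. Then any close pairs $h,h'$ in that community satisfy $h\triangle h'\subseteq e\cup e'$.*

*Proof:* (a) Both edges have clean generators by (S2). By (S1), the sets $N_e\setminus N_{e'}$ and $N_{e'}\setminus N_e$ each have fewer than $m$ nodes. Hence $|N_e\cap N_{e'}|\ge2$, and the two communities coincide.

(b) If $e$ is light, then at most $m$ nodes have their type in $\{\xi_e=1\}$, a set of measure $q^2\ge r$. Suppose that $h\ne e$ is light, or is close to some pair $h'$. Add the set $\{\xi_h=1\}$ or $\{\xi_h\ne\xi_{h'}\}$, respectively. The added set contains the indicator vector of $h$, so the union has measure greater than $q^2$. It accounts for at most $3m$ nodes, contrary to (S3).

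(c) By (S3), the set $\{\xi_e\ne\xi_{e'}\}$ has measure $2q^2(1-q^2)\le r\le q^2$. Hence $q^2\ge1/2$. Suppose that $h=zw$ with $z\notin h'\cup e\cup e'$.

Given $\xi_w=1$, the variables $\xi_e$ and $\xi_{e'}$ are independent with means at least $1/2$. They therefore agree with probability at least $1/2$. Given also all coordinates other than $z$, we have $\xi_h=\xi_z\ne\xi_{h'}$ with probability at least $1-q$. So the set $\{\xi_e\ne\xi_{e'}\}\cup\{\xi_h\ne\xi_{h'}\}$ has measure at least

$$s=2q^2(1-q^2)+\tfrac12q(1-q).$$

If $q>3/4$, then $s-\eta=q(1-q)\big(\tfrac12-2(1-q)\big)>0$. If $q\le3/4$, then

$$s-q^2=q\big(\tfrac12(1-q)-q(2q^2-1)\big)\ge q\big(\tfrac18-\tfrac3{32}\big)>0.$$

Thus $s>\kappa\ge r$. This set accounts for at most $4m$ nodes, contrary to (S3). ∎

### C. Feasibility of Assembly

**Proposition 14.** *Assume $r\le\kappa$ and (S1)–(S3). If at most one $K_g$ contains a bare edge and none contains a twin switch, then $G$ is assemblable.*

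*Proof:* Let $\hat G$ be a mate of $G$.

*Step 1: Heavy classes.* Suppose that a heavy class contains two disjoint edges. By Lemma 13(a) and (c), its support is a set $Q$ of four nodes in a clean community. Call such a set *critical*. By Lemma 13(b) and (c), this community has no light pair and no other critical set. Every other heavy class is unchanged in $\hat G$, by Lemma 3.

*Step 2: Light edges.* Let $uv$ be a light edge. By (S2) it lies in a clean community, where it is the only light pair.

Suppose that $u,v$ have a common neighbor $w$. By Lemma 13(a) and (b), the edges $wu$ and $wv$ are heavy and each is alone in its class. By Lemma 3, $f_w$ fixes $u$ and $v$, so $uv\in\hat G$. If there is no common neighbor, then by hypothesis $uv$ is the only bare edge of $G$. It is alone in its class, and again $uv\in\hat G$.

By Step 1, a heavy edge of $\hat G$ is either a heavy edge of $G$ or a pair inside a critical set. A light edge of $G$ is neither, so it is light in $\hat G$. The two graphs have equally many light edges, so they have the same light edges.

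*Step 3: Reduction to one switch.* Suppose that $\hat G\ne G$. The two graphs differ only inside critical sets, and two critical sets share at most one node. Fix a critical set $Q\subseteq C_g$ on which they differ, and let $R=C_g\setminus Q$.

A class with an edge inside $Q$ is either unchanged or has support $Q$. So $G[Q]$ and $\hat G[Q]$ have the same degrees. Their symmetric difference has degrees 0 and 2 and alternates between the two graphs, so it is a 4-cycle. Write $Q=\{u,u',v,v'\}$ with

$$uv,\ u'v'\in G\setminus\hat G,\qquad uv',\ u'v\in\hat G\setminus G.$$

All other pairs in $C_g$ are unchanged.

Let $w\in C_g$ and $z\in N_w\cap C_g$. The edge $wz$ is heavy and its class lies in $C_g$, so $f_w(z)\in C_g$. If $z\in R$, then this class does not have support $Q$, so it is unchanged. Hence $wf_w(z)$ is an edge of $G$ with the same color as $wz$. If $f_w(z)\neq z$, these two edges are close and $z$ lies in their symmetric difference, contrary to Lemma 13(c). We conclude that

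$$f_w\text{ fixes }N_w\cap R\text{ pointwise and maps }N_w\cap Q\text{ onto }\hat N_w\cap Q.\tag{1}$$

*Step 4: The switch is a twin switch.* For $z\in Q$, put $R_z=N_z\cap R$. By (1) with $w=u$, the multiset of the sets $R_u\cap R_z$ is the same whether $z$ ranges over $N_u\cap Q$ or over $\hat N_u\cap Q$. These two ranges differ only by the replacement of $v$ with $v'$. Hence $R_u\cap R_v=R_u\cap R_{v'}$. The same argument at $v$ and at $u'$ gives

$$R_u\cap R_v=R_u\cap R_{v'}=R_{u'}\cap R_v=R_{u'}\cap R_{v'}.\tag{2}$$

So a node of $R$ with neighbors in both $\{u,u'\}$ and $\{v,v'\}$ is adjacent to all of $Q$. The types that this excludes have measure

$$(1-(1-q)^2)^2-q^4=4q^2(1-q).$$

Suppose that there are nodes $a\in R_u\triangle R_{u'}$ and $b\in R_v\triangle R_{v'}$. By (2), $a$ has exactly one neighbor $u^*$ in $Q$, and $u^*\in\{u,u'\}$. Likewise $b$ has exactly one neighbor $v^*$ in $Q$, and $v^*\in\{v,v'\}$. In particular $a\ne b$.

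Consider types with respect to $(u,u',v,v',a,b)$. The excluded types and the all-ones type together have measure $4q^2(1-q)+q^6$. This exceeds $q^2\ge r$, because $q^4>1-4(1-q)$. By (S3), some $w\in R$ is adjacent to all six nodes. By (1), $f_w$ fixes $a$ and $b$ and permutes $Q$. It therefore fixes $u^*$ and $v^*$. But $u^*v^*$ is an edge of exactly one of $G$ and $\hat G$, which is impossible.

Hence $R_u=R_{u'}$ or $R_v=R_{v'}$. By (2), either $(u,u',v,v')$ or $(v,v',u,u')$ is a twin switch of $K_g$, contrary to the hypothesis. ∎

*Proof of Theorem 6 in the sparse regime:* Here $\gamma\to0$.

First let $\lambda\le1$. The number of components of $G_p$ that are paths on three nodes has mean $(1+o(1))\frac12n\lambda^2e^{-3\lambda}$. It is asymptotically Poisson if this mean converges, and it tends to infinity in probability if the mean does [3]. Each such component independently gives an isolated edge of $G$ with probability $q$. If $\alpha\to\infty$, then Lemma 5(a) applies w.h.p. If $\alpha$ is bounded, then $\beta\to0$, and w.h.p. $G_p$ has no triangle and no component with four or more nodes. So $G$ is a matching of asymptotically $\mathsf{Po}(\alpha)$ size. A matching is assemblable exactly when it has at most one edge, which gives the formula.

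Now let $\lambda\ge1$, and let $X_1,X_2$ be the counts of Lemma 11 for bare edges and twin switches. Bare edges in two clean communities whose generators are at $p$-distance more than 6 satisfy Lemma 5(a). Hence, if $\alpha\to\infty$ or $\beta\to\infty$, then w.h.p. $G$ is not assemblable.

If both are bounded, then $\kappa\lambda\ge\log n-O(1)$, so $r\le\kappa$. By Lemma 11 and Proposition 14, w.h.p. $G$ is assemblable exactly when $X_1\le1$ and $X_2=0$. The ratio $\beta/\alpha=q(1-q)^2\lambda^2e^{(q^2-\eta)\lambda}$ tends to 0 or to $\infty$, so one of $\alpha,\beta$ tends to 0. The probability is therefore $(1+\alpha)e^{-\alpha-\beta}+o(1)$. ∎

*Proof of Theorem 8 in the sparse regime:* Above the threshold we have $r<\kappa_0$. The set $\{\xi_e=1\}$ has measure $q^2>r$. For $e\neq e'$, the set $\{\xi_e\ne\xi_{e'}\}$ has measure $2q^2(1-q)$ or $2q^2(1-q^2)$, and both exceed $r$. By (S3), no clean community has a light pair or close pairs. By (S2) and Lemma 13(a), all colors are distinct.

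Below the threshold, Lemma 11(b) applies to bare edges or to forks. In either case two edges share a color. ∎

## VI. Assembly in the Dense Regime

Here $\alpha,\beta\to0$, and $\delta\le n^{-c}$ for a constant $c>0$. Let $F$ be the complement of $G$. If $n^2\delta\to0$, then $\gamma\to0$ and w.h.p. $G$ is complete, so Theorem 6 holds. We may therefore assume that $n^2\delta=\Omega(1)$, which gives $np^2=\Theta(\log n)$.

### A. Structural Properties of the Complement

**Lemma 15.** *(a) Uniformly over graphs $J$ on $V$ with maximum degree at most $\log^2n$,*

$$\delta^{|J|}\le\mathbb P(J\subseteq F)\le\big((1+o(1))\delta\big)^{|J|}.$$

*(b) Let $W\subseteq U$ be nonempty node sets of bounded size. Let $Z$ count the nodes outside $U$ that have an $F$-neighbor in $W$. There is a $\sigma$-field $\mathcal F$ that determines $F[U]$ and has the following properties, outside an event in $\mathcal F$ of probability $n^{-\omega(1)}$. Given $\mathcal F$, the variable $Z$ stochastically dominates a binomial variable of mean $(1-o(1))|W|d$. If $d=O(\log n)$, then $\mathbb P(Z=0\mid\mathcal F)\sim e^{-|W|d}$.*

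*Proof:* See Appendix X. ∎

Call a node *low* if its $F$-degree is less than $d/100$, and *high* otherwise. Put $L=\lceil3/c\rceil$.

**Lemma 16.** *If $d\ge0.4\log n$, then w.h.p. the following hold.*

*(D1) In $F$, all degrees are at most $20d$, and any two nodes have at most $d/1000$ common neighbors.*

*(D2) No connected subgraph of $F$ on at most four nodes contains three low nodes. No triangle of $F$ contains a low node.*

*(D3) If $d\ge2\log n$, there are no low nodes.*

*Proof:* Apply Lemma 15(a) and Markov's inequality to the number of $s$-sets of neighbors of a given node, with $s=\lceil\log n\rceil$. Its degree exceeds $20d$ with probability at most

$$\binom ns(2\delta)^s\Big/\binom{\lceil20d\rceil}s\le(e/10)^s=o(1/n).$$

In the same way, with $s=L$, two given nodes have more than $d/1000$ common neighbors with probability at most $(4000e\delta)^L=O(n^{-3})$. This proves (D1).

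Let $J$ be a graph on a bounded set $U$, and let $W\subseteq U$. If all nodes of $W$ are low, then $Z<|W|d/100$. By Lemma 15 and the Chernoff bound,

$$\mathbb P(J\subseteq F\text{ and all nodes of }W\text{ are low})\le(2\delta)^{|J|}e^{-0.9|W|d}+n^{-\omega(1)}.$$

Up to $o(1)$, the expected numbers of the three forbidden configurations are thus $O(nd^3e^{-2.7d})$, $O(d^3e^{-0.9d})$ and $O(ne^{-0.9d})$. Each tends to 0 in its stated range. ∎

### B. Rigidity of Fingerprints

**Lemma 17.** *If $d\ge0.4\log n$, then w.h.p. every isomorphism $\phi:H_{uv}\to H_{xy}$ fixes every high node of $N_{uv}$.*

*Proof:* Let $M\subseteq V$ have size $k\ge1$, let $\psi:V\to V$ be the identity outside $M$, and put $t=Lk$. A *witness* for $(M,\psi)$ is a set $I$ of $t$ pairs, each meeting $M$, such that $I\cup\psi(I)$ is a subgraph of $F$ with $2t$ edges and maximum degree at most $\log^2n$.

By Lemma 15(a), the expected number of witnesses is at most $\binom{kn}t(2\delta)^{2t}$. By Markov's inequality, the probability that there are at least $\frac12(kd/(1200t))^t$ of them is at most $2(4800e\delta)^{Lk}$. There are at most $n^{2k}$ choices of $(M,\psi)$, and $\sum_{k\ge1}n^{2k}(4800e\delta)^{Lk}\to0$. So w.h.p. no pair $(M,\psi)$ has that many witnesses. Assume this, together with (D1) and (D2).

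Suppose that $\phi$ moves some high node. Let $M$ be the set of high nodes that it moves, and let $\psi$ agree with $\phi$ on $M$. Each $z\in M$ has at most two low $F$-neighbors, by (D2). It has at most $2d/1000$ $F$-neighbors outside $N_{uv}$, by (D1). So it has at least $d/200$ $F$-neighbors $w\in N_{uv}$ that are high and different from $\phi(z)$. For each of these,

$$\psi(zw)=\phi(zw)\in F,\qquad \phi(zw)\ne zw.$$

This gives at least $kd/400$ edges of $F$. Since $\phi$ is injective, we can greedily select a set $E^*$ of at least $kd/1200$ of them with $E^*\cap\phi(E^*)=\emptyset$.

Let $I$ be a uniformly random $t$-subset of $E^*$, and let $s=\lceil\log n\rceil$. A given node has degree at least $s$ in $I$ with probability at most

$$(20d\,t/|E^*|)^s/s!\le(24000L)^s/s!=n^{-\omega(1)}.$$

So at least half of these subsets are witnesses. Their number is at least $\frac12\binom{|E^*|}t\ge\frac12(kd/(1200t))^t$, a contradiction. ∎

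### C. Feasibility of Assembly

**Proposition 18.** *If $d\ge0.4\log n$, then w.h.p. the following hold.*

*(a) Every class that contains an edge at a high node $u$ is a star centered at $u$.*

*(b) If $F$ has at most one isolated edge, then $G$ is assemblable.*

*Proof:* Let $B_u$ consist of $u$ and its $F$-neighbors, so that $N_{uv}=V\setminus(B_u\cup B_v)$. Lemma 17, applied to $\phi$ and to $\phi^{-1}$, gives

$$H_{uv}\cong H_{xy}\ \Longrightarrow\ B_u\cup B_v\text{ and }B_x\cup B_y\text{ contain the same high nodes.}\tag{3}$$

If $u$ is high, then $B_u$ contains at least $d/100-2$ high nodes. If $u\notin\{x,y\}$, at most $2d/1000+4$ of these lie in $B_x\cup B_y$. With (3), this proves (a).

Let $\hat G$ be a mate, and let $xy\in\hat G\setminus G$. The class of $xy$ in $\hat G$ differs from the class of that color in $G$. By (a) and Lemma 3, its support consists of low nodes. So $x$ and $y$ are low, and $G$ has edges $xa$ and $yb$ of this color with $a$ and $b$ low. Since $xy\in F$, we have $a\notin\{x,y\}$.

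Suppose that $y$ has an $F$-neighbor $z\ne x$. By (D2), $z$ is high. By (3), $z\in B_x\cup B_a$. Then $F$ contains the triangle $xyz$ or the path $xyza$, and (D2) forbids both. The same argument applies to $x$, so $xy$ is an isolated edge of $F$.

Two distinct graphs with the same degrees each have at least two edges missing from the other. So if $\hat G\ne G$, then $F$ has two isolated edges. This proves (b). ∎

*Proof of Theorems 6 and 8 in the dense regime:* If $d\ge2\log n$, then $\gamma\to0$ and w.h.p. all nodes are high. By Proposition 18(a), every class is a single edge. This proves both theorems in that case.

Let $d<2\log n$, and let $Y$ count the isolated edges of $F$. Fix $j$ disjoint pairs, with union $U$. By Lemma 15(a), $F[U]$ consists of exactly these pairs with probability $(1+o(1))\delta^j$. By Lemma 15(b) with $W=U$, they are all isolated edges with probability $(1+o(1))\delta^je^{-2jd}$. So the $j$-th factorial moment of $Y$ is $(1+o(1))\gamma^j$, and

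$$\mathbb P(Y\le1)=(1+\gamma)e^{-\gamma}+o(1).$$

Two isolated edges $uv'$ and $u'v$ of $F$ form a twin switch of $G$. Hence $Y\ge2$ prevents assembly, which settles the case $\gamma\to\infty$. If $\gamma$ is bounded, then either $d\ge0.4\log n$ or $n^2\delta=O(1)$. In the first case, Proposition 18(b) shows that $Y\le1$ suffices w.h.p. In the second case, w.h.p. $F$ is a matching, by Lemma 15(a). Then $Y\le1$ means that $F$ has at most one edge, and the degrees determine $G$. ∎

## VII. Discussion

For fixed $q\in(0,1)$, Theorem 6 settles the feasibility question of [11] for noiseless egonets at every density. At the lower threshold, the average degree of $G$ is of order $\log^2n$. More closure does not always help. As $q$ approaches 1, communities become nearly complete, their nodes become hard to tell apart, and the constant $1/\kappa$ diverges.

Our notion of feasibility, like that of [11], is uniqueness among all graphs. The mate obtained by switching two distant bare edges need not look like a sample of the model. For $q<q_*$, an estimator that exploits the model might therefore succeed somewhat below our lower threshold. We have not determined the threshold for that problem, and we have not treated noisy egonets or $q$ that varies with $n$. Outside the range of Theorem 8, we prove uniqueness without a claim about running time.

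## References

[1] Y. Chen. The second reconstruction transition for random graphs from 2-neighborhoods. arXiv:2611.07890, 2026.

[2] J. Ding, Y. Jiang, and H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. arXiv:2208.09876, 2022.

[3] P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 1960.

[4] P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 14, 1963.

[5] J. Gaudio and E. Mossel. Shotgun assembly of Erdős–Rényi random graphs. *Electronic Communications in Probability*, 27, 2022.

[6] H. Huang and K. Tikhomirov. Shotgun assembly of unlabeled Erdős–Rényi graphs. arXiv:2108.09636, 2021.

[7] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[8] T. Johnston, G. Kronenberg, A. Roberts, and A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.

[9] J. H. Kim, B. Sudakov, and V. H. Vu. On the asymmetry of random regular graphs and random graphs. *Random Structures & Algorithms*, 21, 2002.

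[10] E. Mossel and N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.

[11] L. Yartseva, J. E. Simões, and M. Grossglauser. Assembling a network out of ambiguous patches. In *54th Annual Allerton Conference on Communication, Control, and Computing*, 2016.

## Appendix

## VIII. Useful Results

The following facts can be found in [7].

*Chernoff bound.* Let $X$ be binomial with mean $\mu$. Then $e^{-\mu}(e\mu/t)^t$ is an upper bound on $\mathbb P(X\le t)$ for $0<t\le\mu$, and on $\mathbb P(X\ge t)$ for $t\ge\mu$.

*Harris inequality.* Increasing events of independent Bernoulli variables are positively correlated, and so are decreasing events.

*Janson inequality.* Let each event $A_i$ state that all variables in a given subset of a family of independent Bernoulli variables equal 1. Let $\mu=\sum_i\mathbb P(A_i)$. Let $\Delta$ be the sum of $\mathbb P(A_i\cap A_j)$ over unordered pairs of distinct events that share a variable. Then no $A_i$ occurs with probability at most $e^{-\mu+\Delta}$.

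*Method of moments.* If $\mathbb E[X(X-1)\cdots(X-j+1)]\sim\theta^j$ for each fixed $j$, then $X$ converges in law to $\mathsf{Po}(\theta_0)$ when $\theta\to\theta_0<\infty$. When $\theta\to\infty$, $X/\theta\to1$ in probability.

## IX. Proof of Lemma 11

Let $K^*$ be an Erdős–Rényi graph with edge probability $q$ on $\mathsf{Po}(\lambda)$ nodes. Let $Y$ count the copies of the pattern in $K^*$. We identify the twin switches $(u,u',v,v')$ and $(u',u,v',v)$, and we identify a bare edge or a fork with its reversal.

A copy consists of $k$ nodes with some prescribed adjacencies, together with a set of types that no other node may have:

| Pattern | $k$ | Forbidden types | Measure $\nu$ |
|---|---|---|---|
| bare edge | 2 | $\xi_u=\xi_v=1$ | $q^2$ |
| twin switch | 4 | $\xi_u\ne\xi_{u'}$, or $\xi_u=\xi_{u'}=1$ and $\xi_v\ne\xi_{v'}$ | $\eta$ |
| fork | 3 | $\xi_u=1$ and $\xi_v\ne\xi_{v'}$ | $2q^2(1-q)$ |

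The expected number of ordered $k$-tuples for which no node has a forbidden type is $\lambda^ke^{-\nu\lambda}$. Hence $\mathbb E[Y]=\theta/n$.

Two distinct copies in the same graph forbid different sets of types on the union of their nodes. For a bare edge, the forbidden set determines $\{u,v\}$. For a fork, it determines $u$ and $\{v,v'\}$. For a twin switch, it determines $\{u,u'\}$ and $\{v,v'\}$, and the graph then determines how they are paired. So the union of the two forbidden sets has measure at least $\nu+c'$ for a constant $c'>0$. It follows that

$$\mathbb E[Y(Y-1)]=O\big(\lambda^8e^{-(\nu+c')\lambda}\big).$$

Let $\ell=\log^2n$, and let $\rho$ be the probability that $Y\ge1$ and $K^*$ has at most $\ell$ nodes. The size restriction changes probabilities by only $n^{-\omega(1)}$. If $\lambda\to\infty$, the two moment estimates give $n\rho\sim\theta$. If $\lambda$ is bounded, then both $n\rho$ and $\theta$ have order $n$. W.h.p. all communities have at most $\ell$ nodes, so we may count in $X$ only those that do.

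Fix a bounded set $U$ and condition on $G_p[U]$. The sizes $|C_g|$ for $g\in U$ are then independent. Each is a bounded shift of $\mathsf{Bi}(n-|U|,p)$. The point probabilities of this binomial are asymptotic to those of $\mathsf{Po}(\lambda)$, uniformly up to $\ell$. Since $\lambda\ge1$, a shift by $i$ multiplies them by at most $(1+o(1))\ell^i$.

Given $G_p$, the graphs $K_g$ are independent. So, given $G_p[U]$, the nodes of $U$ are counted independently. Each is counted with probability at most $n^{o(1)}\rho$, and with probability $(1+o(1))\rho$ if $G_p[U]$ is empty. This has three consequences.

1. The $j$-th factorial moment of $X$ is $(1+o(1))(n\rho)^j$, since $G_p[U]$ is nonempty with probability $O(p)$.
2. The expected number of counted unclean nodes is at most $n^{o(1)}\rho$. Here we sum over connected subgraphs with at most 7 nodes and as many edges as nodes.
3. The expected number of counted pairs within $p$-distance 6 is at most $n^{1+o(1)}\rho^2$. Here we sum over paths with at most 6 edges.

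If $n\rho$ converges, the last two expectations tend to 0, which proves (a). If $n\rho\to\infty$, then $X\sim n\rho$ in probability, while these expectations are $o(n\rho)$ and $o((n\rho)^2)$. This proves (b). ∎

## X. Proof of Lemma 15

Recall that $p=n^{-1/2+o(1)}$, $\lambda=n^{1/2+o(1)}$ and $\delta\le n^{-c}$.

(a) The lower bound is the Harris inequality. For the upper bound, apply the Janson inequality to the events $\{P_{xg}P_{gy}T_{x,g,y}=1\}$ with $xy\in J$ and $g\ne x,y$. Here $\mu=|J|(n-2)p^2q$.

The variable $P_{xg}$ appears only in events with generator $g$ and an edge of $J$ at $x$, or with generator $x$ and an edge of $J$ at $g$. So each event shares a variable with at most $4\log^2n$ others. Two distinct events involve at least three edges of $G_p$. Hence $\Delta\le4|J|np^3\log^2n=o(|J|)$. Since $e^{-(n-2)p^2q}\sim\delta$, the bound follows.

(b) Let $\mathcal F$ be generated by the variables $P_{xg}$ and $T_{x,g,y}$ with $x,y\in U$ and $g\in V$. It determines $F[U]$. Except with probability $n^{-\omega(1)}$, we have $\big||C_x|-\lambda\big|\le\lambda^{2/3}$ and $|C_x\cap C_y|\le\lambda^{2/3}$ for all distinct $x,y\in U$. Condition on such an outcome. Since $p\lambda^{2/3}=n^{-1/6+o(1)}$,

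$$(1-pq)^{\lambda+O(\lambda^{2/3})}=\big(1+O(n^{-1/7})\big)\delta.\tag{4}$$

Let $C=U\cup\bigcup_{x\in U}C_x$, so that $|C|=O(\lambda)$. For $x\in W$ and $w\notin C$, we have $xw\in F$ exactly when no $g\in C_x\setminus U$ has $P_{gw}T_{x,g,w}=1$. These variables are unrevealed, and different nodes $w\notin C$ use disjoint sets of them.

The probability that $xw\in F$ is of the form (4). For distinct $x,y\in W$, both $xw$ and $yw$ lie in $F$ with probability at most $(1-pq)^{|(C_x\cup C_y)\setminus U|}=O(\delta^2)$. By inclusion–exclusion, the number of nodes outside $C$ with an $F$-neighbor in $W$ is binomial with mean $\big(1+O(n^{-1/7}+\delta)\big)|W|d$. This proves the domination. For $d=O(\log n)$, it also gives $\mathbb P(Z=0\mid\mathcal F)\le(1+o(1))e^{-|W|d}$.

For the reverse inequality, take any $x\in W$ and $w\notin U$. The event $xw\in G$ is increasing in the unrevealed variables. It fails with probability at most $(1-pq)^{|C_x\setminus(U\cup\{w\})|}$, which is again of the form (4). By the Harris inequality, for $d=O(\log n)$,

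$$\mathbb P(Z=0\mid\mathcal F)\ge\Big(1-\big(1+O(n^{-1/7})\big)\delta\Big)^{|W|n}=(1+o(1))e^{-|W|d}.$$

This completes the proof. ∎
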